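# A Short Proof of Momentum Acceleration for Normalized Gradient Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

On a loss with one sharp quadratic direction and one flat linear direction, normalized gradient descent with a large stepsize oscillates and slows down. A recent theorem shows that any amount of momentum strictly increases its long-run speed along the flat direction. In this paper, we give a short, self-contained proof of that theorem. The speed without momentum comes from one triangle inequality, and the speed with momentum comes from three telescoping sums. The momentum argument needs no bound on the iterates, which removes both trapping arguments of the original proof and also improves the constant.

## 1. Introduction

Full-batch training with a large stepsize often runs at the Edge of Stability, where the iterates oscillate across sharp directions while advancing along flat ones [4]. The paper *Momentum Acceleration of Normalized Steepest Descent at the Edge of Stability* [1] studies how momentum helps normalized methods in this regime. Its main theorem compares normalized gradient descent (`NormGD`) with its momentum variant (`NormGD-M`) on a two-dimensional model, and gives an explicit positive lower bound on the difference of their speeds.

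The proof in [1], which is the only earlier one we know, passes through ten numbered statements. For `NormGD`, it finds an invariant strip and analyzes the two-step map there. For `NormGD-M`, it proves that the sharp variables are bounded and then confines the momentum to an explicit interval, so that a strong-convexity estimate applies. Yet the conclusion concerns only time averages, which suggests a question:

*Can the speed gap be proved without locating the momentum trajectory at all?*

We show that it can. The function $\sqrt{1+p^2}$ behind the normalization is strongly convex only on bounded sets, but it is smooth and convex on the whole line, and this turns out to be enough.

**Contributions.** Section 2 describes the two mechanisms behind the proof and states Theorem 1, which contains [1, Theorem 1] under the same hypotheses and strengthens its bound. Appendix A credits the ingredients taken from earlier work. Appendix B gives the complete proof, which invokes no result of [1].

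## 2. A geometric mechanism for the speed gap

Let $f(x,y)=Lx^2/2-by$ with $L,b>0$, and fix a stepsize $\eta>0$. Starting from $\theta_0=(x_0,y_0)$ and $m_0=0$, `NormGD-M` iterates

$$m_t=\beta m_{t-1}+(1-\beta)\nabla f(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\eta\,\frac{m_t}{\|m_t\|_2}, \tag{1}$$

with $\beta\in(0,1)$. The choice $\beta=0$ gives `NormGD`. Following [1], put $\rho:=\eta L/b$ and $z_t:=Lx_t/b$.

**Mechanism 1: reflection pins the gradient norm.** After a `NormGD` step, the new gradient is a combination of the old gradient direction and its mirror image in the flat axis. In units of $b$, the coefficient of the mirror image is always $\rho/2$. By the triangle inequality, the gradient norm can never move farther from $\rho/2$. This leads to the flat speed $2\eta/\rho=2b/L$.

**Mechanism 2: turning dissipates energy.** With momentum, each turn of the update direction removes energy from the sharp coordinate, up to terms with bounded total effect. Moreover, the sharp component of the direction cannot be positively correlated with its own moving average in the long run. It must therefore keep changing in proportion to its size. The resulting dissipation acts like a reduction of $\rho$ by $\beta(1-\beta)$.

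### 2.1. Main result: acceleration with a better constant

Let $\mathcal E_\rho$ be the countable set of values $z_0$ from which `NormGD` reaches $z=0$ in finitely many steps. The constants of [1] are

$$m_{\rho,\beta}:=\frac{1}{4\,[1+4\rho^2/(1-\beta)^2]^{3/2}},\qquad \kappa_{\rho,\beta}:=\frac{1+\beta}{1+\beta+\beta\rho\, m_{\rho,\beta}},$$

and ours is $\hat\rho:=\rho-\beta(1-\beta)$.

**Theorem 1 (Speed gap between `NormGD-M` and `NormGD`)** *Let $\rho>2$ and $\beta\in(0,1)$. Run `NormGD-M` with $m_0=0$ and `NormGD` from the same point, with $z_0\notin\mathcal E_\rho$. Their flat coordinates $y^{\mathrm M}_N$ and $y^{\mathrm G}_N$ satisfy*

$$\liminf_{N\to\infty}\frac{y_N^{\mathrm M}-y_N^{\mathrm G}}{N}\;\ge\;\eta\min\Big\{1,\frac{2}{\hat\rho}\Big\}-\frac{2b}{L}\;\ge\;\eta\min\Big\{1,\frac{2}{\rho\,\kappa_{\rho,\beta}}\Big\}-\frac{2b}{L}\;>\;0 .$$

The bound involving $\kappa_{\rho,\beta}$ is [1, Theorem 1]. It lowers the effective sharpness by less than $\beta(1-\beta)^3/(32\rho)$, whereas $\hat\rho$ lowers it by $\beta(1-\beta)$ for every $\rho$.

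## 3. Conclusion

On the quadratic-linear model, momentum acceleration follows from plane geometry and telescoping. The boundedness and confinement steps of [1] can be dropped, and the guarantee improves when they are. We do not claim that $\hat\rho$ is optimal.

## Appendix A. Related work

**The original proof.** The theorem, the rescaled coordinates and the recursion for $v_t$ in Eq. (3) are due to [1]. So is the observation that a lower bound on the mixed sum $\sum\phi_tv_t$ yields a strict gain. There, this sum is compared with the squared increments of the momentum, which requires a bounded interval. Lemma 4 compares it with the squared increments of the normalized direction, which can be done globally.

**Energy methods for momentum.** If the flat momentum is frozen at its limit, the sharp momentum performs the heavy-ball method on $\sqrt{1+p^2}$ with stepsize $(1-\beta)\rho$. In this reading, Eq. (7) is the squared-distance identity of Ghadimi, Feyzmahdavian and Johansson [5, Eq. (8)], whose convergence theorem covers $\rho<2$. Eq. (5) is a summed form of the standard inequality for smooth convex functions [10, Theorem 2.1.5], which we derive directly for the Euclidean norm. Summing such inequalities along a trajectory is a classical technique in control theory [6, 8]. Lyapunov functions that add a norm of the momentum to the loss appear in [3]. What we add is the estimate (6), which turns this dissipation into a reduction of $\rho$, and a pointwise conversion of that reduction into speed.

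**Oscillation and valley landscapes.** Arora, Li and Panigrahi [2] analyze the oscillation of `NormGD` on positive definite quadratics. Lu et al. [9] show that, for unnormalized gradient descent in a river valley, momentum speeds up progress by permitting a larger stepsize. Theorem 1 instead compares normalized methods at the same stepsize. Our treatment of `NormGD` is the limit-point argument of LaSalle [7], applied to a Lyapunov function that comes from the reflection identity (4).

## Appendix B. Analysis of the two methods on the quadratic model

### B.1. Rescaled recursions

Since $\nabla f(\theta_t)=b(z_t,-1)$, we have $m_t=b(p_t,-q_t)$, where $p_0=q_0=0$ and, for $t\ge1$,

$$p_t=\beta p_{t-1}+(1-\beta)z_{t-1},\qquad q_t=1-\beta^t.$$

For $t\geq 1$, write $(p_t,q_t)=r_tu_t$, where $r_t>0$ and $u_t=(\phi_t,\psi_t)$ is a unit vector. Note that $r_t\ge q_t$ and $0<\psi_t\le1$. The update (1) becomes

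$$z_t=z_{t-1}-\rho\phi_t,\qquad y_t=y_{t-1}+\eta\psi_t. \tag{2}$$

Put $v_t:=p_t-p_{t-1}$. Rearranging the recursion for $p_t$, and subtracting two consecutive instances of it, gives for $t\ge2$

$$z_{t-1}=r_t\phi_t+\frac{\beta}{1-\beta}\,v_t,\qquad v_t=\beta v_{t-1}-(1-\beta)\rho\,\phi_{t-1}. \tag{3}$$

### B.2. Flat speed of `NormGD`

Let $R(z):=\sqrt{1+z^2}$ and $F(z):=z\,(1-\rho/R(z))$. For $\beta=0$, Eq. (2) reads

$$z_{t+1}=F(z_t),\qquad y_{t+1}-y_t=\eta/R(z_t).$$

Every solution of $F(z)=c$ is a root of the quartic $(z-c)^2(1+z^2)-\rho^2z^2$. Hence $\mathcal E_\rho=\bigcup_{n\ge0}F^{-n}(0)$ is indeed countable.

**Proposition 2 (Speed without momentum)** *If $\rho>2$ and $z_0\notin\mathcal E_\rho$, then $R(z_t)\to\rho/2$. Consequently $(y^{\mathrm G}_N-y_0)/N\to 2b/L$.*

**Proof of Proposition 2.** We show that $V(z):=|R(z)-\rho/2|$ is a Lyapunov function. Comparing coordinates verifies the identity

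$$\big(F(z),\,1\big)=\frac\rho2\cdot\frac{(-z,1)}{R(z)}+\Big(R(z)-\frac\rho2\Big)\cdot\frac{(z,1)}{R(z)}. \tag{4}$$

The left side has length $R(F(z))$, and the two summands have lengths $\rho/2$ and $V(z)$. The triangle inequality therefore gives $V(F(z))\le V(z)$. The inequality is strict when $z\ne0$ and $V(z)\ne0$, because the summands are then linearly independent.

Thus $V(z_t)$ decreases to some $\ell\ge0$, and $(z_t)$ is bounded. Suppose $\ell>0$. By continuity, every limit point $z$ of $(z_t)$ satisfies $V(F(z))=V(z)=\ell$, which forces $z=0$. So $z_t\to0$. But $z_t\neq0$ for all $t$, and $|z_{t+1}/z_t|\to\rho-1>1$, a contradiction. Hence $\ell=0$, and the increments $\eta/R(z_t)$ tend to $2\eta/\rho=2b/L$. ∎

**Remark 3 (Which quantity is monotone)** *The route in [1, Theorem 5] asserts that the even iterates converge monotonically. This can fail: for $\rho=10$ and $z_0=0.2$, one finds $z_2\approx6.93$ and $z_4\approx6.51$. The limiting speed stated in [1] is unaffected, as Proposition 2 shows.*

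### B.3. Flat speed of `NormGD-M`

In this subsection, $\rho>0$, $\beta\in(0,1)$ and $z_0\in\mathbb R$ are arbitrary. All sums run over $2\le t\le N$, and $O(1)$ denotes a quantity bounded independently of $N$.

**Lemma 4 (Dissipation by turning)** *Along every trajectory,*

$$2\sum\phi_tv_t\;\ge\;(1-\beta)^2\sum\phi_t^2-O(1).$$

**Proof of Lemma 4.** We compare both sides with $\sum\delta_t^2$, where $\delta_t:=\phi_t-\phi_{t-1}$. Since $u_t$ and $u_{t-1}$ are unit vectors,

$$\phi_tv_t+\psi_t(q_t-q_{t-1})=\langle u_t,\;r_tu_t-r_{t-1}u_{t-1}\rangle=r_t-r_{t-1}+\frac{r_{t-1}}2\,\|u_t-u_{t-1}\|_2^2 .$$

Here $\psi_t(q_t-q_{t-1})\le\beta^{t-1}$. The last term is at least $(1-\beta^{t-1})\delta_t^2/2\ge\delta_t^2/2-2\beta^{t-1}$, as $|\delta_t|\le2$. Summing and discarding $r_N>0$ gives

$$2\sum\phi_tv_t\;\ge\;\sum\delta_t^2-O(1). \tag{5}$$

Next put $e_t:=\phi_t+v_t/\rho$. The second identity in Eq. (3) says that $e_t=\beta e_{t-1}+\delta_t$. By convexity of the square, $e_t^2\le\beta e_{t-1}^2+\delta_t^2/(1-\beta)$, and summing gives

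$$\sum\delta_t^2\;\ge\;(1-\beta)^2\sum e_t^2-O(1). \tag{6}$$

Finally, $e_t^2\ge\phi_t^2+2\phi_tv_t/\rho$, and $\sum\phi_tv_t$ is bounded below by Eq. (5). Hence $\sum e_t^2\ge\sum\phi_t^2-O(1)$. Chaining this with Eqs. (5) and (6) proves the lemma. ∎

Inserting the lemma into the energy balance of the sharp coordinate gives the speed.

**Theorem 5 (Speed with momentum)** *For every $s\in(0,1)$ with $s\hat\rho\le2$,*

$$y_N^{\mathrm M}-y_0\;\ge\;\eta sN-O(1).$$

**Proof of Theorem 5.** We telescope $z_t^2$. By Eq. (2) and the first identity in Eq. (3),

$$\frac{z_{t-1}^2-z_t^2}{\rho}=2\phi_tz_{t-1}-\rho\phi_t^2=(2r_t-\rho)\,\phi_t^2+\frac{2\beta}{1-\beta}\,\phi_tv_t. \tag{7}$$

The left side sums to at most $z_1^2/\rho$, so Lemma 4 gives $\sum(2r_t-\hat\rho)\phi_t^2\le O(1)$. Multiply by $s/2$, and use $s\hat\rho/2\le1=q_t+\beta^t$ and $\phi_t^2\le 1$, to obtain

$$\sum(sr_t-q_t)\,\phi_t^2\;\le\;O(1).$$

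Now $r_t=q_t/\psi_t$ and $\phi_t^2=1-\psi_t^2$, so each summand satisfies

$$(sr_t-q_t)\,\phi_t^2=q_t\,(s-\psi_t)\Big(\frac1{\psi_t}-\psi_t\Big)\;\ge\;q_t\,(s-\psi_t)\Big(\frac1s-s\Big).$$

The inequality holds for either sign of $s-\psi_t$, because $w\mapsto1/w-w$ is decreasing on $(0,\infty)$. As $1/s-s>0$, we get $\sum q_t(s-\psi_t)\le O(1)$. Replacing $q_t$ by $1$ changes this sum by at most $\sum\beta^t=O(1)$. Therefore $\sum\psi_t\ge sN-O(1)$, which is the claim by Eq. (2). ∎

### B.4. Comparison of the two speeds

**Proof of Theorem 1.** Since $\rho>2$, we have $\hat\rho>0$. In Theorem 5, divide by $N$, take the lower limit, and then let $s\uparrow\min\{1,2/\hat\rho\}$. Subtracting the limit in Proposition 2 gives the first inequality.

For the other two, the bound $m_{\rho,\beta}<(1-\beta)^3/(32\rho^3)$ yields

$$0<\rho-\rho\kappa_{\rho,\beta}<\beta\rho^2m_{\rho,\beta}<\frac{\beta(1-\beta)^3}{32\rho}<\beta(1-\beta).$$

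Thus $\hat\rho<\rho\kappa_{\rho,\beta}<\rho$, which gives the second inequality. The third holds because both $1$ and $2/(\rho\kappa_{\rho,\beta})$ exceed $2/\rho$, and $2\eta/\rho=2b/L$. ∎

**Remark 6 (The global form is also covered)** *Theorem 5 holds for every $\rho>0$ and every $z_0$, and gives the full speed $\eta$ whenever $\rho\le2+\beta(1-\beta)$. Together with the comparison of constants above, it therefore also implies [1, Theorem 15], the global statement from which the main theorem of [1] is derived.*
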